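# THE PRECISION EXPONENT OF DIFFUSION COMPOSITION UNDER MEAN-SQUARE ERROR AND GROWING RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of the accuracy of two conditional diffusion scores is inherited by their composition? We consider a known Gaussian background, two likelihoods bounded above and away from zero on disjoint blocks, and source scores given at the noise level of the target. Recent work shows that source error δ becomes joint error $\delta^{1-\rho_1^2+o(1)}$, where $\rho_1$ is the top posterior canonical correlation. That law assumes uniformly bounded errors and a fixed correlation rank. We show that neither assumption can be dropped, and we determine what replaces the law. When source and target errors are measured in mean square, as in score matching, we find the exact exponent for every fixed background with $\rho_1>0$. It is strictly below $1-\rho_1^2$. Over backgrounds with bounded correlation and bounded unexplained variance, we find the optimal dimension-free mean-square exponent, which is smaller again. For uniform errors and $r$ equal correlations ρ, the exponent $1-\rho^2$ persists if and only if $r=o(\log(1/\delta))$. In that setting no inverse-polynomial source accuracy makes the joint error vanish as $r$ grows. All lower bounds allow complete source fields and unlimited computation.

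## 1 INTRODUCTION

Compositional generation assembles a joint score from scores that were trained separately. Those scores are inexact, so every composition rule is limited by what approximate sources determine about the target.

Anonymous (2027), called the source paper below, quantifies this limit for a Gaussian background with two bounded likelihoods. If both same-noise source scores are known everywhere to within δ, the minimax error of the joint score at a point is

$$\delta^{\,1-\rho_1^2+o(1)}. \tag{1}$$

The source paper holds the correlation rank fixed and does not model training error. Two improvements would bring (1) closer to learned models. One is to require accuracy only in mean square under the data. The other is to make the bound uniform in the rank, as that paper's low-rank replacement bound already is.

Both improvements are impossible. Table 1 lists the exponents that hold instead. The new parameter θ is the fraction of a block's prior variance that the noisy observation leaves unexplained.

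**Table 1:** Same-noise precision exponents, with $\tau=\sqrt{\theta/(2-\theta)}$. The second row shows the case of scalar blocks with a common θ. The third is a worst case over backgrounds with parameters at most ρ and θ. The fourth has $r$ equal correlations.

| Errors | Dimension | Exponent | At ρ = 0.8, θ = 0.9 |
|---|---|---|---|
| uniform (source paper) | fixed rank | $1-\rho^2$ | 0.360 |
| mean square (Theorem 1) | fixed | $\operatorname{artanh}((1-\rho^2)\tau)/\operatorname{artanh}\tau$ | 0.226 |
| mean square (Theorem 2) | unrestricted | $\log(1-(1-\rho^2)\theta)/\log(1-\theta)$ | 0.170 |
| uniform (Theorem 3) | $r/\log(1/\delta)\to\infty$ | $0$ | 0 |

**Relation to prior work.** Score addition and its corrections are studied by Liu et al. (2022), Du et al. (2023), and Skreta et al. (2025). Touron et al. (2026) bound the error of one compositional algorithm. Soiffer et al. (2026) argue that score error dominates when the target is out of distribution. Our examples have bounded density ratios between sources and target, so they show a different obstruction and do not settle that paper's conjecture. Xun and Price (2026) prove sampling lower bounds in which structure is visible only in a narrow window of noise levels. Our high-rank example uses a related concentration effect, but limits information rather than queries.

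The model, the Schur-complement transfer, the plane-wave example, and interpolation in Hermite polynomials come from the source paper. Reducing a minimax error to a modulus of continuity is standard (Micchelli and Rivlin, 1977), as are orthogonal expansions for ill-posed extrapolation (Miller, 1970; Batenkov et al., 2019). The closest analytic precedent for Theorem 1 is Luo (2026, Appendix F). For a problem about entropy, it proves a Gaussian-smoothing interpolation inequality involving Lebesgue and Gaussian norms, and tests sharpness on Hermite eigenfunctions. Lemma 6 uses random sinusoidal features in the manner of Rahimi and Recht (2007).

**Contributions and scope.** We prove three pairs of matching bounds: the mean-square exponent of each fixed Gaussian background, the dimension-free mean-square exponent of a class of backgrounds, and the rank dependence of (1) for equal correlations. The main new construction is a bounded function that is almost invisible after unit Gaussian smoothing, at every location, yet stays correlated across the two blocks. All results concern one noise level. None contradicts the source paper.

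## 2 ONE COMPOSITION PROBLEM WITH TWO ERROR MODELS

Let $X_0=(U,V)\in\mathbb R^p\times\mathbb R^q$ be a centered nondegenerate Gaussian, and let $X_t=X_0+\sqrt t\,G$. A *background* means this law together with a time $t>0$. Whiten the two posterior marginals. In the new coordinates,

$$X_0=\mu+(\xi,\zeta),\qquad (\xi,\zeta)\sim N(0,\Sigma_R),\qquad \Sigma_R=\begin{pmatrix}I&R\\R^\top&I\end{pmatrix},$$

where the posterior mean $\mu=(\mu_U,\mu_V)$ is independent of $(\xi,\zeta)$. Put

$$\rho_1=\|R\|_{\rm op}<1,\quad S_U=I-RR^\top,\quad S_V=I-R^\top R,\quad B_U=\operatorname{Cov}\mu_U,\quad B_V=\operatorname{Cov}\mu_V.$$

All four matrices are positive definite. Write $H_\Gamma h(x)=\mathbb E h(x+\Gamma^{1/2}G)$ and $H=H_I$, and let $\|\cdot\|_B$ be the norm of $L^2(N(0,B))$. Define

$$T(h,g)(\mu)=\mathbb E\,h(\mu_U+\xi)\,g(\mu_V+\zeta).$$

The unknown likelihoods are measurable functions with $m\le f,g\le M$, for fixed $0<m<1<M$. The sources and the target are

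$$q_A=\nabla\log Hf,\qquad q_B=\nabla\log Hg,\qquad Z=\nabla\log T(f,g).$$

A recovery rule knows the background and receives entire fields $\tilde q_A,\tilde q_B$. We study two minimax risks.

- **Uniform model.** Both fields are within δ of the truth everywhere, in Euclidean norm. The loss is $|\hat Z-Z(0)|$. The risk $\mathcal R_\infty(\delta)$ is the quantity in (1).
- **Mean-square model.** The fields satisfy $\|\tilde q_A-q_A\|_{B_U}\le\delta$ and $\|\tilde q_B-q_B\|_{B_V}\le\delta$. The loss is $(\mathbb E|\hat Z(\mu)-Z(\mu)|^2)^{1/2}$. The risk is $\mathcal R_2(\delta)$.

Our upper bounds use deterministic rules. Our lower bounds also cover the expected loss of randomized rules. Throughout, $L=\log(1/\delta)$.

**Connection to score matching.** The mean μ is an invertible linear function of $X_t$. The fields above are fixed linear images of the conditional diffusion scores minus the background score. Each conditional law of $X_t$ has density between $(m/M)^2$ and $(M/m)^2$ relative to the background law. The squared errors in the second model therefore agree, up to constants, with excess score-matching losses.

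The *$r$-fold product* of a background with scalar blocks consists of $r$ independent copies of $(U,V)$ at the same time $t$. The constants in the preceding comparison do not depend on $r$.

## 3 MEAN-SQUARE ERROR LOWERS THE EXPONENT

For $W\in\{U,V\}$ and $0\le\beta\le1$, define by functional calculus

$$\tau_W=(I+2B_W)^{-1/2},\qquad \Gamma_{W,\beta}=\tau_W^{-1}\tanh(\beta\operatorname{artanh}\tau_W). \tag{2}$$

As β runs from 0 to 1, the matrix $\Gamma_{W,\beta}$ increases strictly from $0$ to $I$.

**Theorem 1 (Exact mean-square exponent).** *Fix any background with $R\ne0$, and set*

$$\alpha=\max\{\beta\in[0,1]:\ \Gamma_{U,\beta}\preceq S_U\ \text{ and }\ \Gamma_{V,\beta}\preceq S_V\}.$$

*Then*

$$\lim_{\delta\downarrow0}\frac{\log\mathcal R_2(\delta)}{\log\delta}=\alpha,\qquad 0<\alpha<1-\rho_1^2.$$

The matrices $B_W$ and $S_W$ need not commute. When $\tau_U$ and $\tau_V$ both equal τ times the identity, the formula reads

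$$\alpha=\frac{\operatorname{artanh}((1-\rho_1^2)\tau)}{\operatorname{artanh}\tau}.$$

The exponent (1) is the limit $\tau\to0$, in which the training distribution is infinitely wide. At the other extreme, fix a prior with correlated blocks and let $t\to\infty$. Then $\Gamma_{W,\beta}\to I$ for each $\beta>0$, so $\alpha\to0$, although $1-\rho_1^2$ has a positive limit.

**Mechanism.** The hard likelihoods for (1) are plane waves, which smoothing hides equally well everywhere. A mean-square budget permits a likelihood to be more visible where data are scarce. Hermite functions exploit this, because they oscillate fastest near the origin. At the scale (2), they are orthogonal in Lebesgue measure before smoothing and orthogonal under the data law after smoothing. Appendix B derives both bounds from this fact.

## 4 A DIMENSION-FREE BOUND COSTS A SECOND LOSS

For $\rho,\theta\in(0,1)$, let $\mathcal B(\rho,\theta)$ contain the backgrounds, of any dimension, with

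$$\rho_1\le\rho,\qquad (I+B_U)^{-1}\preceq\theta I,\qquad (I+B_V)^{-1}\preceq\theta I.$$

The last two conditions say that each block's posterior covariance is at most θ times its prior covariance. Set

$$b=\max\{\|B_U\|_{\rm op},\|B_V\|_{\rm op}\}^{1/2},\qquad \alpha_{\rm free}=\frac{\log(1-(1-\rho^2)\theta)}{\log(1-\theta)}.$$

**Theorem 2 (Optimal dimension-free exponent).**

*(a) For $0<\beta<\alpha_{\rm free}$, there is $C=C(m,M,\rho,\theta,\beta)$ such that $\mathcal R_2(\delta)\le C(b\delta)^\beta$ for every background in $\mathcal B(\rho,\theta)$ and every $\delta>0$.*

*(b) For $\beta>\alpha_{\rm free}$, there are a background in $\mathcal B(\rho,\theta)$ with scalar blocks and constants $K,\delta_0>0$ with the following property. Its $r$-fold product satisfies $\mathcal R_2(\delta)\ge\delta^\beta$ whenever $\delta\le\delta_0$ and $r\ge K\log(1/\delta)$.*

Products preserve the class and the value of $b$, so part (a) fails for every exponent above $\alpha_{\rm free}$. Sharpness here is for the class, not for each of its members.

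This loss is additional to that of Theorem 1. With $\tau=\sqrt{\theta/(2-\theta)}$, every member of the class with $R\neq0$ has

$$\alpha\ \ge\ \frac{\operatorname{artanh}((1-\rho^2)\tau)}{\operatorname{artanh}\tau}\ >\ \alpha_{\rm free}. \tag{3}$$

Thus no fixed dimension exhibits the dimension-free exponent. Appendix D proves Theorem 2 and (3).

## 5 THE UNIFORM-ERROR LAW ENDS AT LOGARITHMIC RANK

We now return to the source paper's own error model and vary only the rank.

**Theorem 3 (Rank threshold and high-rank precision).** *Fix $0<\rho<1$, and let $p=q=r$ and $R=\rho I_r$. In (a) and (b), let $\delta\to0$ with $r=r(\delta)\ge1$.*

*(a) The ratio $\log\mathcal R_\infty(\delta)/\log\delta$ tends to $1-\rho^2$ if and only if $r/L\to0$.*

*(b) If $r/L\to\infty$, this ratio tends to zero. If in addition $\log r=o(L)$, then*

$$\log\frac1{\mathcal R_\infty(\delta)}=\Big(4\log\frac1\rho+o(1)\Big)\frac{L}{\log(r/L)}.$$

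*(c) For each $\rho'\in(\rho,1)$, there are $c,C>0$, depending only on $m,M,\rho,\rho'$, such that for every $a>0$ and all sufficiently large $r$,*

$$c\,\rho^{4a}\le\mathcal R_\infty(r^{-a})\le C\,(\rho')^{4a}.$$

By (c), the joint error tends to zero with growing rank only if the source error decays faster than every power of $r$. This holds for every fixed correlation, however weak, and every fixed interval $[m,M]$, however narrow.

**Mechanism.** Take a bounded function of a random degree-$k$ form on $\mathbb R^r$, and cut it off outside the ball of radius $\sqrt r$. A source evaluation at $x$ averages this function over $x+G$. If $|x|\gg r^{1/4}$, that point almost always misses the ball. Otherwise, two independent draws have normalized inner product about $r^{-1/2}$, and the average cancels to about $r^{-k/4}$. The two posterior blocks instead have normalized inner product ρ, so an interaction of size $\rho^k$ survives. Appendices C and E make this precise and show that the constant 4 is optimal.

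## 6 DISCUSSION

The top canonical correlation alone governs precision when errors are uniform and the rank is small. Under mean-square error, the spread of the training data also enters. With equal correlations and rank far above $\log(1/\delta)$, no power law survives at a prescribed point. One does survive on average over the data, by Theorem 2.

We have not determined the exact exponent when $r/L$ tends to a positive constant, or the dimension-free exponent for products of each individual background. Sources at lower noise levels carry additional information, and our lower bounds do not apply to rules that use them.

## A REDUCTION TO ONE BOUNDED FUNCTION

We use two standard Gaussian inequalities (Boucheron et al., 2013). The Poincaré inequality states that $\operatorname{Var}_{N(0,B)}F\le\|B\|_{\rm op}\|\nabla F\|_B^2$. Concentration states that $P(|F(G)-\mathbb EF(G)|>x)\le2e^{-x^2/(2\ell^2)}$ when $F$ is ℓ-Lipschitz.

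Let $\|\cdot\|_{\rm src}$, $\|\cdot\|_{\rm tgt}$, and $\mathcal R$ denote the source norm, loss, and risk of either model.

**Lemma 4 (Two worlds).** *If $|h|,|g_0|\le1$ and $\|\nabla Hh\|_{\rm src}\le\delta$, then*

$$\mathcal R(\delta)\ge c(m,M)\,\|\nabla_{\mu_U}T(h,g_0)\|_{\rm tgt}.$$

*Proof.* Put $\epsilon=\min\{1-m,M-1,1/2\}$, $f_0=1$, $f_1=1+\epsilon h$, and $g_\pm=1\pm\epsilon g_0$. Since $T(h,g_+)-T(h,g_-)=2\epsilon T(h,g_0)$, one choice $g\in\{g_+,g_-\}$ has

$$\|\nabla_{\mu_U}T(h,g)\|_{\rm tgt}\ge\epsilon\|\nabla_{\mu_U}T(h,g_0)\|_{\rm tgt}.$$

We have $|\nabla\log Hf_1|\le|\nabla Hh|$. The zero $A$-field and the exact $B$-field are therefore legal for both $(f_0,g)$ and $(f_1,g)$.

The $U$-block of the target is zero in the first world. In the second it is $\epsilon\nabla_{\mu_U}T(h,g)/T(f_1,g)$, with denominator at most $M^2$. By the triangle inequality, every rule loses at least half the separation in one world, also in expectation. ∎

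For the converse, define

$$\omega_U(\eta)=\sup\Big\{\big\|\,|T(h,g)|+|\nabla T(h,g)|\,\big\|_{\rm tgt}:\ |h|,|g|\le1,\ \|Hh\|_{B_U}\le\eta\Big\},$$

and define $\omega_V$ symmetrically.

**Lemma 5 (Consistent recovery).** *If $\rho_1\le\rho<1$, then*

$$\mathcal R(\delta)\le C(m,M,\rho)\,[\omega_U(2b\delta)+\omega_V(2b\delta)].$$

*In the uniform model, any positive definite matrices may replace $B_U,B_V$ in the definitions of $b$, $\omega_U$, and $\omega_V$.*

*Proof.* Output the target of any admissible pair $(f',g')$ consistent with the data. If $(f,g)$ is the true pair, then $\|\nabla\log Hf-\nabla\log Hf'\|_{B_U}\le2\delta$. In the uniform model this holds for every covariance.

By the Poincaré inequality, some constant $a$ with $|a|\le\log(M/m)$ satisfies $\|\log Hf-\log Hf'-a\|_{B_U}\le2b\delta$. Hence $h=f-e^af'$ obeys

$$|h|\le M^2/m,\qquad \|Hh\|_{B_U}\le(M^2/m)\,2b\delta.$$

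Rescaling $f'$ does not change the target, so

$$Z(f,g)-Z(f',g)=\frac{\nabla T(h,g)-Z(f,g)\,T(h,g)}{T(e^af',g)}.$$

The denominator is at least $m^3/M$. Differentiating the Gaussian density gives $|Z(f,g)|\le(M/m)^2(1-\rho)^{-1/2}$. The difference thus has target norm at most $C\omega_U(2b\delta)$. Replace $g$ by $g'$ in the same way. ∎

**Transfer through the Schur complement.** If $0\preceq\Gamma\prec S_U$, then $\Sigma'=\Sigma_R-\operatorname{diag}(\Gamma,0)$ is positive definite, and

$$T(h,g)(\mu)=\mathbb E\,H_\Gamma h(\mu_U+\xi')\,g(\mu_V+\zeta),\qquad(\xi',\zeta)\sim N(0,\Sigma').$$

A unit directional derivative in μ inserts a centered Gaussian factor of variance at most $\|\Sigma'^{-1}\|_{\rm op}$. For $|g|\le1$, Hölder's inequality gives

$$|T(h,g)(\mu)|+|\nabla T(h,g)(\mu)|\le C\big(\mathbb E|H_\Gamma h(\mu_U+\xi')|^{4/3}\big)^{3/4},\qquad \xi'\sim N(0,I-\Gamma). \tag{4}$$

Here $C$ depends only on $\|\Sigma'^{-1}\|_{\rm op}$. If $\Gamma=sI$ with $s<1-\rho^2$, the singular-value decomposition of $R$ bounds that norm by $2/(1-\rho^2-s)$ in every dimension.

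Bounding the $L^{4/3}$ norm by the $L^2$ norm and averaging over μ gives, in the mean-square model,

$$\big\|\,|T(h,g)|+|\nabla T(h,g)|\,\big\|_{\rm tgt}\le C\|H_\Gamma h\|_{B_U+I-\Gamma}. \tag{5}$$

## B THE EXACT MEAN-SQUARE EXPONENT

Constants in this appendix may depend on the fixed background.

Since $S_W\succ0$ and $S_W\not\succeq I$, we have $0<\alpha<1$. Strict concavity of $\tanh$ on $[0,\infty)$ gives $\alpha I\prec\Gamma_{U,\alpha}\preceq S_U$. Hence $\alpha<1-\rho_1^2$.

We treat the block $U$ and omit its subscript. Rotate it so that $\tau=\operatorname{diag}(\tau_i)$.

### B.1 A DOUBLY ORTHOGONAL FAMILY

Let $\phi_\nu$, $\nu\in\mathbb N^p$, be the orthonormal Hermite functions of $L^2(dy)$, defined by

$$\sum_\nu\phi_\nu(y)\frac{z^\nu}{\sqrt{\nu!}}=\pi^{-p/4}\exp\big(-\tfrac12|y|^2+\sqrt2\,z^\top y-\tfrac12z^\top z\big).$$

They satisfy $|\phi_\nu|\le1$ (Indritz, 1961). In one variable, $\phi_n'=\sqrt{n/2}\,\phi_{n-1}-\sqrt{(n+1)/2}\,\phi_{n+1}$. Put

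$$y=\tau^{1/2}x,\qquad\psi_\nu(x)=\phi_\nu(y),\qquad\lambda_\nu=\exp\Big(-\sum_i\nu_i\operatorname{artanh}\tau_i\Big).$$

For $\Gamma\succeq0$, let $N_\Gamma=(I+\tau^{1/2}\Gamma\tau^{1/2})^{-1}$ and $P_\Gamma=2N_\Gamma-I$. Convolving the generating function gives

$$\sum_\nu H_\Gamma\psi_\nu(x)\frac{z^\nu}{\sqrt{\nu!}}=c_\Gamma\exp\big(-\tfrac12y^\top N_\Gamma y+\sqrt2\,z^\top N_\Gamma y-\tfrac12z^\top P_\Gamma z\big),\qquad c_\Gamma>0. \tag{6}$$

Take $\Gamma=\Gamma_\beta$ with $0<\beta\le1$, and write $\gamma_i=\tanh(\beta\operatorname{artanh}\tau_i)$. Then $N_\Gamma$ and $P_\Gamma$ are diagonal, with entries $1/(1+\gamma_i)$ and $e^{-2\beta\operatorname{artanh}\tau_i}$. Define the covariance

$$D_\beta=\operatorname{diag}\Big(\frac{1-\gamma_i^2}{2\gamma_i\tau_i}\Big).$$

Multiply (6) at $z$ by (6) at $w$, and integrate against $N(0,D_\beta)$. The total coefficient of $-y_i^2$ in the exponent is

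$$\frac1{1+\gamma_i}+\frac{\gamma_i}{1-\gamma_i^2}=\frac1{1-\gamma_i^2}.$$

The integral is therefore a positive constant times $\exp(z^\top P_\Gamma w)$. Comparing coefficients, every $h=\sum h_\nu\psi_\nu\in L^2(dx)$ satisfies

$$\|H_{\Gamma_\beta}h\|_{D_\beta}^2=c_\beta\sum_\nu h_\nu^2\lambda_\nu^{2\beta}. \tag{7}$$

At $\beta=1$ we have $\Gamma_1=I$ and $D_1=B$, so (7) also computes $\|Hh\|_B$. Moreover $B+I-\Gamma_\beta\preceq D_\beta$, because $\gamma_i\le\tau_i<1$ gives

$$\tau_i(B+I-\Gamma_\beta)_{ii}=\frac{1+\tau_i^2}{2\tau_i}-\gamma_i\le\frac{1+\gamma_i^2}{2\gamma_i}-\gamma_i=\tau_i(D_\beta)_{ii}.$$

A nondegenerate centered Gaussian density is at most a constant times any wider one. Hölder's inequality in (7) now yields

$$\|H_{\Gamma_\beta}h\|_{B+I-\Gamma_\beta}\le C_\beta\|h\|_{L^2(dx)}^{1-\beta}\|Hh\|_B^\beta. \tag{8}$$

### B.2 THE UPPER BOUND

Fix $0<\beta<\alpha$, so that $\Gamma_\beta\prec S$. Suppose $|h|\le1$ and $\|Hh\|_B\le\eta<1/2$.

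Write $h=h_1+h_2$, where $h_1$ is the restriction of $h$ to the ball of radius $C\sqrt{\log(1/\eta)}$. For large $C$ we have $\|h_2\|_{B+I}\le\eta$. By Jensen's inequality, $\|Hh_2\|_B$ and $\|H_{\Gamma_\beta}h_2\|_{B+I-\Gamma_\beta}$ are both at most η. Apply (8) to $h_1$, and then apply (5):

$$\omega_U(\eta)\le C_\beta\,\eta^\beta\log^{p/4}(1/\eta).$$

The same argument bounds $\omega_V$. Lemma 5 gives $\liminf\log\mathcal R_2(\delta)/\log\delta\ge\alpha$.

### B.3 THE LOWER BOUND

By maximality of α, the matrix $S_W-\Gamma_{W,\alpha}$ is singular for one block. Call that block $U$.

**Step 1: find a Hermite function that survives smoothing by $S$.** The matrix

$$P_{\Gamma_\alpha}-P_S=2N_{\Gamma_\alpha}\tau^{1/2}(S-\Gamma_\alpha)\tau^{1/2}N_S$$

is singular. Choose a real $z$ in its kernel with $z^\top P_{\Gamma_\alpha}z=z^\top P_Sz=1$. The numbers $\pi_i=(P_{\Gamma_\alpha})_{ii}z_i^2$ form a probability vector. Let $\Pi_n(\nu)=n!\,\pi^\nu/\nu!$ be the corresponding multinomial law on $|\nu|=n$, and put $\ell=\sum_i\pi_i\operatorname{artanh}\tau_i>0$.

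Write $a_\nu=\nabla H_S\psi_\nu(0)$. Differentiate (6) at $x=0$ and extract the terms of odd degree $n=2j+1$. At the chosen $z$,

$$\sum_{|\nu|=n}a_\nu\frac{z^\nu}{\sqrt{\nu!}}=\sqrt2\,c_S\,\tau^{1/2}N_Sz\,\frac{(-1)^j}{2^jj!}.$$

We have $\lambda_\nu^{2\alpha}z^{2\nu}=\pi^\nu$ and $\sqrt{n!}\ge2^jj!$. It follows that

$$\sum_{|\nu|=n}\frac{|a_\nu|}{\lambda_\nu^\alpha}\sqrt{\Pi_n(\nu)}\ge c>0. \tag{9}$$

For $0<\beta<\alpha$, write $H_S=H_{S-\Gamma_\beta}H_{\Gamma_\beta}$ and differentiate the outer kernel. Since $S\preceq B+I$, inequality (8) gives

$$|a_\nu|\le C_\beta\|H_{\Gamma_\beta}\psi_\nu\|_{S-\Gamma_\beta}\le C_\beta'\lambda_\nu^\beta.$$

As β can be arbitrarily close to α and $\lambda_\nu\ge e^{-Cn}$, we get $|a_\nu|/\lambda_\nu^\alpha\le e^{o(n)}$ uniformly over $|\nu|=n$.

Fix $0<\epsilon<\ell$. Under $\Pi_n$, the variable $\log(1/\lambda_\nu)$ is a sum of $n$ independent bounded terms of mean ℓ. By Hoeffding's inequality, any index with $|\log(1/\lambda_\nu)-n\ell|>\epsilon n$ has $\Pi_n(\nu)\le2e^{-c\epsilon^2n}$. There are at most $(n+1)^p$ indices, so these contribute $o(1)$ to (9). For every large odd $n$, some ν with $|\nu|=n$ therefore satisfies

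$$|\log(1/\lambda_\nu)-n\ell|\le\epsilon n,\qquad|a_\nu|\ge n^{-C}\lambda_\nu^\alpha. \tag{10}$$

**Step 2: pass from a point to a mean square.** Choose a coordinate $i$ in which $a_\nu$ is largest in absolute value. Put $\chi=\partial_i\psi_\nu$ and $F=H_S\chi$.

By (6), $F$ is a fixed Gaussian function times a polynomial of degree at most $n+1$. Expansion in Legendre polynomials shows that any such polynomial $Q$ has $|Q(0)|\le(n+2)^p\|Q\|_{L^2([-1,1]^p)}$. Hence

$$\|F\|_{B+RR^\top/2}\ge n^{-C}\lambda_\nu^\alpha. \tag{11}$$

**Step 3: choose the second likelihood.** Let $e_w(v)=e^{\mathrm iw^\top v}$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^q$. Conditioning on ζ gives

$$T(\chi,e_w)(\mu)=e^{\mathrm iw^\top\mu_V}\int e^{\mathrm iw^\top v}F(\mu_U+Rv)\,\varphi(v)\,dv.$$

Since $\varphi^2$ is proportional to the density of $N(0,I/2)$, Plancherel's theorem gives

$$\int\|T(\chi,e_w)\|_{\rm tgt}^2\,dw=c\,\|F\|_{B+RR^\top/2}^2.$$

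By (11), this integral is at least $e^{-Cn}$. Conditioning instead on ξ gives

$$|T(\chi,e_w)|\le\|\chi\|_\infty e^{-w^\top S_Vw/2}\le C\sqrt n\,e^{-(1-\rho_1^2)|w|^2/2}.$$

For large $C'$, the ball $|w|\le C'\sqrt n$ thus carries at least half of the integral. Its volume is polynomial in $n$. So for some $w$, one of $g_0=\cos(w^\top\cdot)$ and $g_0=\sin(w^\top\cdot)$ satisfies

$$\|\nabla_{\mu_U}T(\psi_\nu,g_0)\|_{\rm tgt}\ge\|T(\chi,g_0)\|_{\rm tgt}\ge n^{-C}\lambda_\nu^\alpha.$$

**Step 4: meet the source budget.** The derivative recurrence and (7) give $\|\nabla H\psi_\nu\|_B\le C\sqrt n\,\lambda_\nu$. Given a small δ, take the least odd $n$ with $C\sqrt n\,e^{-n(\ell-\epsilon)}\le\delta$. Then $n\sim L/(\ell-\epsilon)$. Lemma 4 and (10) give

$$\limsup_{\delta\downarrow0}\frac{\log\mathcal R_2(\delta)}{\log\delta}\le\alpha\,\frac{\ell+\epsilon}{\ell-\epsilon}.$$

Letting $\epsilon\downarrow0$ proves Theorem 1. ∎

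## C A NOISE-STABLE FUNCTION HIDDEN AT EVERY LOCATION

Write $\operatorname{Stab}_\kappa(h)=\mathbb Eh(G)h(G_\kappa)$, where $G$ and $G_\kappa$ are jointly Gaussian standard vectors with cross-covariance $\kappa I$.

**Lemma 6.** *Fix an integer $k\ge1$ and a finite set $\mathcal K\subset(0,1)$. For all sufficiently large $d$, there is a measurable $h_0:\mathbb R^d\to[-1,1]$ such that*

$$\sup_x|Hh_0(x)|\le d^{1-k/4},\qquad\sup_x|\nabla Hh_0(x)|\le d^{1-k/4},$$

$$\kappa^k/12\le\operatorname{Stab}_\kappa(h_0)\le\kappa^k\quad\text{for all }\kappa\in\mathcal K.$$

*Proof.* Let $\Phi(u)=(u/\sqrt d)^{\otimes k}$ and $J(u)=\mathbf 1\{|u|^2\le d\}$. For a standard Gaussian tensor $\Xi\in(\mathbb R^d)^{\otimes k}$, set

$$h_\Xi(u)=J(u)\sin\langle\Xi,\Phi(u)\rangle.$$

We show that $h_\Xi$ has the required properties with probability tending to one.

*An overlap estimate.* Fix $x$, and let $Y=x+G$ and $Y'=x+G'$ be independent. The vectors $G_\pm=(G\pm G')/\sqrt2$ are independent standard Gaussians, and

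$$\langle Y,Y'\rangle=\tfrac12(|Y|^2+|Y'|^2)-|G_-|^2=\tfrac12\big(|\sqrt2x+G_+|^2-|G_-|^2\big).$$

When $J(Y)J(Y')=1$, the first expression bounds the positive part by $(d-|G_-|^2)_+$. A noncentral chi-square variable stochastically dominates the central one. By the second expression, the negative part is therefore stochastically dominated by $(|G_-|^2-|G_+|^2)_+$. Since $\mathbb E(|G|^2-d)^{2k}\le C_kd^k$, we obtain, uniformly in $x$,

$$\mathbb E\big[J(Y)J(Y')\,(\langle Y,Y'\rangle/d)^{2k}\big]\le C_kd^{-k}.$$

For any $\vartheta$ with $\mathbb E\vartheta(Y)^2\le1$, Cauchy–Schwarz then gives

$$\big|\mathbb E[\vartheta(Y)J(Y)\Phi(Y)]\big|^2=\mathbb E\big[\vartheta(Y)\vartheta(Y')J(Y)J(Y')(\langle Y,Y'\rangle/d)^k\big]\le C_kd^{-k/2}. \tag{12}$$

*Uniform smallness.* For a unit vector $e$, consider

$$Hh_\Xi(x)=\mathbb E_Gh_\Xi(x+G),\qquad\partial_eHh_\Xi(x)=\mathbb E_G[\langle e,G\rangle h_\Xi(x+G)].$$

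Both are odd in Ξ, so both have mean zero. Their gradients in Ξ have the form in (12), so they are $C_kd^{-k/4}$-Lipschitz in Ξ. Each exceeds $d^{1-k/4}/2$ in absolute value with probability at most $2e^{-c_kd^2}$.

For every Ξ, both quantities are 2-Lipschitz in $x$ and 1-Lipschitz in $e$, because $|h_\Xi|\le1$. A net of mesh $d^{-k}/10$ for $\{|x|\le d,\ |e|=1\}$ needs only $\exp(O_k(d\log d))$ points. A union bound proves both supremum estimates on $|x|\le d$.

For $|x|>d$, both quantities are bounded by $P(|x+G|\le\sqrt d)^{1/2}\le e^{-(d-\sqrt d)^2/4}$, which is small enough.

*Stability.* The gradient of $\operatorname{Stab}_\kappa(h_\Xi)$ in Ξ is $2\mathbb E[\vartheta(G)J(G)\Phi(G)]$, where

$$\vartheta(u)=\cos\langle\Xi,\Phi(u)\rangle\;\mathbb E[h_\Xi(G_\kappa)\mid G=u].$$

By (12), this gradient is $O_k(d^{-k/4})$. Hence the stability differs from its mean by $o(1)$ in probability. That mean is

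$$\mathbb E\Big[J(G)J(G_\kappa)\exp\Big(-\frac{|G|^{2k}+|G_\kappa|^{2k}}{2d^k}\Big)\sinh\frac{\langle G,G_\kappa\rangle^k}{d^k}\Big]=\frac{\sinh\kappa^k}{e}\operatorname{Stab}_\kappa(J)+o(1),$$

by the law of large numbers and bounded convergence. The Hermite expansion of $J$ gives

$$1\ge\operatorname{Stab}_\kappa(J)\ge(\mathbb EJ(G))^2=1/4+o(1).$$

The claim follows from $4e<12$ and $x\le\sinh x\le2x$ on $[0,1]$. ∎

## D THE DIMENSION-FREE EXPONENT

### D.1 INTERPOLATION AT THE PRIOR SCALE

For $s,\theta\in(0,1)$, put

$$\beta(s,\theta)=\frac{\log(1-s\theta)}{\log(1-\theta)}\in(0,1).$$

We claim that if $(I+B)^{-1}\preceq\theta I$ and $|h|\le1$, then

$$\|H_{sI}h\|_{B+(1-s)I}\le\|Hh\|_B^{\beta(s,\theta)}. \tag{13}$$

The argument is that of Appendix B.5 of the source paper, with its auxiliary variance set equal to the prior covariance.

Diagonalize $(I+B)^{-1}$, with eigenvalues $\theta_i\le\theta$. The operator $H_{sI}$ maps the orthonormal Hermite polynomials of $N(0,B+I)$ to those of $N(0,B+(1-s)I)$, with multipliers $\prod_i(1-s\theta_i)^{\nu_i/2}$. This also holds at $s=1$.

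The concave function $(1-x)^{\beta(s,\theta)}$ agrees with $1-sx$ at $x=0$ and at $x=\theta$. Thus $1-s\theta_i\le(1-\theta_i)^{\beta(s,\theta)}$. Hölder's inequality on the squared coefficients, together with $\|h\|_{B+I}\le1$, proves (13).

As $s$ ranges over $(0,1-\rho^2)$, the exponent $\beta(s,\theta)$ ranges over $(0,\alpha_{\rm free})$. Combining (5), (13), and Lemma 5 proves Theorem 2(a).

### D.2 A MATCHING PRODUCT BACKGROUND

Fix $\beta>\alpha_{\rm free}$. For a background with scalar blocks, write $\theta_W=1/(1+B_W)$ and $\lambda^2=1-\theta_U$, and let κ be the prior correlation. We first find a member of $\mathcal B(\rho,\theta)$ with $\kappa\in(0,1)$ and

$$\log\kappa/\log\lambda<\beta. \tag{14}$$

Take $\rho'<\rho$ and $\theta'<\theta$ close to ρ and θ. Define κ and σ by

$$\kappa^2=1-(1-\rho'^2)\theta',\qquad\frac{\sigma^2}{1+\sigma^2}=\frac{1-\theta'}{\kappa^2}\in(1-\theta',1).$$

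Use time $t=1$ and a prior with standard deviations ε and σ and correlation κ. As $\epsilon\downarrow0$, the posterior covariance of $(U/\epsilon,V)$ converges to the one obtained by observing only the noisy $V$. Consequently

$$\theta_U\to\theta',\qquad\theta_V\to\frac1{1+\sigma^2}<\theta',\qquad1-\rho_1^2\to\frac{1-\kappa^2}{\theta'}=1-\rho'^2.$$

A small fixed $\epsilon>0$ therefore gives a member of the class that satisfies (14).

Choose $k$ so large that

$$\frac{k\log(1/\kappa)+\log12}{k\log(1/\lambda)}<\beta.$$

Fix $d$ and $h_0$ from Lemma 6 with $\mathcal K=\{\kappa,\lambda^2\}$. In the whitened $r$-fold product with $r\ge jd+1$, select one scalar coordinate $u_0$ and $j$ further disjoint groups $u^{(i)}\in\mathbb R^d$. Select the matching coordinates of $v$. Define

$$h(u)=\sin(u_0)\prod_{i=1}^jh_0\big(\sqrt{\theta_U}\,u^{(i)}\big),\qquad g_0(v)=\prod_{i=1}^jh_0\big(\sqrt{\theta_V}\,v^{(i)}\big).$$

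The arguments of $h_0$ are standard Gaussian under the prior. Two conditionally independent posterior draws of $U$ have correlation $B_U/(1+B_U)=\lambda^2$. Each smoothed $h_0$-factor of $h$ thus has squared source norm $\operatorname{Stab}_{\lambda^2}(h_0)\le\lambda^{2k}$. Every smoothed factor, and its gradient, is bounded by one. Independence gives

$$\|\nabla Hh\|_{\rm src}\le\sqrt{j+1}\,\lambda^{k(j-1)}.$$

On the target side, averaging over μ restores the prior:

$$\|\nabla_{\mu_U}T(h,g_0)\|_{\rm tgt}\ge\mathbb E_\mu\,T(\partial_{u_0}h,g_0)=e^{-1/(2\theta_U)}\operatorname{Stab}_\kappa(h_0)^j\ge c\,(\kappa^k/12)^j.$$

Take the least $j\ge1$ for which the source bound is at most δ. Then $j\sim L/(k\log(1/\lambda))$, so $jd+1\le KL$ for a constant $K$. Lemma 4 and the choice of $k$ give $\mathcal R_2(\delta)\ge\delta^\beta$ for all small δ. This proves Theorem 2(b). ∎

### D.3 THE TWO EXPONENTS ARE DIFFERENT

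For $0<\beta<1$, the function $\tanh(\beta x)/\tanh x$ is increasing on $x>0$. Indeed, its logarithmic derivative is $2\beta/\sinh(2\beta x)-2/\sinh(2x)>0$. Members of the class have $\tau_W\preceq\tau I$ and $S_W\succeq(1-\rho^2)I$. This gives the first inequality in (3).

For the second, put $F_1(s)=\operatorname{artanh}(s\tau)$ and $F_2(s)=-\log(1-s\theta)$. The ratio $F_2'/F_1'$ is a positive multiple of $(1-s^2\tau^2)/(1-s\theta)$. Since $\theta=2\tau^2/(1+\tau^2)$, the derivative of this expression is

$$\frac{\theta(1-s)(1-s\tau^2)}{(1-s\theta)^2}>0\qquad(0\le s<1).$$

So $F_2$ is a strictly convex function of $F_1$, and both vanish at zero. Hence $F_2(s)/F_2(1)<F_1(s)/F_1(1)$ for $0<s<1$. Take $s=1-\rho^2$. ∎

## E UNIFORM ERRORS AT GROWING RANK

### E.1 TWO BOUNDS WITH EXPLICIT RANK DEPENDENCE

**Upper bound.** Fix $0<s<1-\rho^2$ and $\epsilon>0$. Apply Lemma 5 with $B_U=B_V=\epsilon I_r$. By (4), we must bound $H_{sI}h$ in $L^{4/3}(P)$, where $P=N(0,(1-s)I_r)$. Inequality (13) bounds it in $L^2(P')$, where $P'=N(0,(1-s+\epsilon)I_r)$.

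With $x=\epsilon/(1-s)$, Gaussian integration gives

$$\int\Big(\frac{dP}{dP'}\Big)^3dP'=\Big(\frac{(1+x)^3}{1+3x}\Big)^{r/2}\le(1+3x^2)^{r/2}.$$

By Hölder's inequality, $\|F\|_{L^{4/3}(P)}\le e^{3rx^2/8}\|F\|_{L^2(P')}$. Therefore

$$\mathcal R_\infty(\delta)\le C_s\,e^{C_sr\epsilon^2}\,(2\sqrt\epsilon\,\delta)^{\beta_\epsilon},\qquad\beta_\epsilon=\beta\Big(s,\frac1{1+\epsilon}\Big), \tag{15}$$

where $C_s$ depends only on $s,\rho,m,M$. The exponent satisfies

$$\beta_\epsilon\to s\quad(\epsilon\to\infty),\qquad\beta_\epsilon\sim\frac{\log(1/(1-s))}{\log(1/\epsilon)}\quad(\epsilon\to0). \tag{16}$$

**Lower bound.** Take $k,d,h_0$ from Lemma 6 with $\mathcal K=\{\rho\}$. For $w\ge1$ and $j\ge0$ with $jd+1\le r$, split the coordinates as in D.2 and define

$$h(u)=\frac{\sin(wu_0)}w\prod_{i=1}^jh_0(u^{(i)}),\qquad g_0(v)=\cos(\rho wv_0)\prod_{i=1}^jh_0(v^{(i)}).$$

The product rule gives

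$$\sup_x|\nabla Hh(x)|\le\sqrt{j+1}\,e^{-w^2/2}d^{-j(k/4-1)}.$$

At the target point,

$$T(\partial_{u_0}h,g_0)(0)=\mathbb E[\cos(w\xi_0)\cos(\rho w\zeta_0)]\operatorname{Stab}_\rho(h_0)^j\ge\tfrac12e^{-(1-\rho^2)w^2/2}(\rho^k/12)^j.$$

By Lemma 4, with $c=c(m,M)$,

$$\sqrt{j+1}\,e^{-w^2/2}d^{-j(k/4-1)}\le\delta\quad\Longrightarrow\quad\mathcal R_\infty(\delta)\ge c\,e^{-(1-\rho^2)w^2/2}(\rho^k/12)^j. \tag{17}$$

### E.2 PROOF OF THEOREM 3

**(a)** Taking $j=0$ and $w^2=2L$ in (17) gives $\mathcal R_\infty(\delta)\ge c\delta^{1-\rho^2}$ at every rank. If $r=o(L)$, apply (15) with $s$ and ε fixed. Then let $\epsilon\to\infty$ and $s\uparrow1-\rho^2$. This proves convergence to $1-\rho^2$.

Conversely, suppose $r\ge c_0L$ along a sequence, with $c_0>0$. Take $k=8$, and fix $d$ large enough for Lemma 6 and for $\rho^8/12\ge e\,d^{-(1-\rho^2)}$. Put $j=\lfloor c_1L\rfloor$, with $c_1>0$ so small that eventually $jd+1\le r$ and $j\log d\le L/2$. Choose

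$$w^2/2=L-j\log d+\tfrac12\log(j+1).$$

Then (17) gives $\mathcal R_\infty(\delta)\ge c\,\delta^{1-\rho^2}e^j/\sqrt{j+1}$. Along this sequence, the upper limit of the ratio is at most $1-\rho^2-c_1$.

**(b)** Put $x=r/L\to\infty$, and first assume $\log r=o(L)$. Then $L/\log x\to\infty$.

Take $\epsilon=1/(\sqrt x\log x)$ in (15). The rank cost is $r\epsilon^2=L/\log^2x$, which is negligible. By (16),

$$\log\frac1{\mathcal R_\infty(\delta)}\ge\Big(2\log\frac1{1-s}-o(1)\Big)\frac L{\log x}.$$

Letting $s\uparrow1-\rho^2$ gives one direction.

For the other direction, fix $k>4$ and take

$$w=1,\qquad d=\lfloor x\rfloor,\qquad j=\Big\lceil\frac{L+\log L}{(k/4-1)\log d}\Big\rceil.$$

Here $d\to\infty$, $j\to\infty$, and $j=o(L)$. So eventually Lemma 6 applies, $jd+1\le r$, and the hypothesis of (17) holds. It follows that

$$\log\frac1{\mathcal R_\infty(\delta)}\le\Big(\frac{k\log(1/\rho)+\log12}{k/4-1}+o(1)\Big)\frac L{\log x}.$$

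Letting $k\to\infty$ proves the asymptotic formula.

Without the restriction on $\log r$, run the same construction on $\min\{r,\lfloor L^2\rfloor\}$ coordinates. This gives $\mathcal R_\infty(\delta)\ge e^{-o(L)}$. The risk is also bounded above by a constant, because $|Z|$ is. Hence the ratio tends to zero.

**(c)** Let $\delta=r^{-a}$. In (17), take $j=w=1$, $d=r-1$, and $k=\lceil4a\rceil+5$. Since $k/4-1\ge a+1/4$, the hypothesis holds for large $r$. The conclusion is $\mathcal R_\infty(r^{-a})\ge c\rho^{4a+6}$, with $c$ independent of $a$.

In (15), take $1-s=\rho'^2$ and $\epsilon=r^{-1/2}$. Then $r\epsilon^2=1$, and $2\sqrt\epsilon\le1$ for large $r$. By (16), $\delta^{\beta_\epsilon}\to(\rho')^{4a}$. This proves the upper bound. ∎
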